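# Fractional Gaussian Process Posteriors under Adaptive Designs: The Critical Temperature and the Exact Contraction Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much tempering a Gaussian process posterior needs merely because its queries were chosen adaptively. For credible balls in Rényi divergence, the critical value of the tempering parameter is $\alpha=1/\log T$. Below it, coverage tends to one for every kernel and every design. Above it, some design drives coverage to zero for the squared exponential and rational quadratic kernels, and for Matérn-$\nu$ kernels with $\nu>1$ and $d\ge2$. We also compare the worst-case contraction rate $\epsilon_T$ with the maximum information gain $\gamma_T$. A kernel-agnostic bound gives $T\epsilon_T^2\asymp\gamma_T$ at fixed $\alpha$ under growth conditions that all three families satisfy. For the squared exponential kernel we obtain the exact relation $T\epsilon_T^2\sim(2-2^{1-d})\gamma_T$, whereas fixed designs give order $\gamma_T/\log T$. The upper bound replaces the constant $2$ in the usual self-normalized bound $2\gamma_T$ by the best possible one.

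## 1 Introduction

In Bayesian optimization, active learning and sequential experimentation, each query depends on the responses seen so far. The selection rule cancels from Bayes' formula, so the posterior is computed as if the queries had been fixed in advance. Its frequentist behavior can nevertheless change.

Roy et al. (2026) interpret the variance inflation in Gaussian Process Thompson Sampling (GP-TS) as sampling from a fractional posterior with tempering parameter $\alpha$. Their analysis uses the rate $\epsilon_T$ at which this posterior contracts in Rényi divergence along the queried points, and it requires $\alpha T\epsilon_T^2<1$. In their examples, $T\epsilon_T^2$ agrees with the maximum information gain $\gamma_T$ up to logarithms. They leave the relation between the two open.

In this work, we isolate the cost of adaptivity itself. *How small must $\alpha$ be for the Rényi credible ball of the fractional posterior to contain the truth, however the queries were chosen?* For fixed designs, any $\alpha\to0$ suffices. For adaptive designs we find a sharp transition at $\alpha\log T=1$. Across a broad class of stationary kernels, this threshold does not depend on the dimension, the smoothness or the growth of $\gamma_T$.

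The same method relates $\epsilon_T$ to $\gamma_T$. Under fixed designs, contraction is governed by the effective dimension, which can be smaller than $\gamma_T$ by a factor $\log T$. We show that adaptive designs lose this factor, and for the squared exponential kernel we determine the constant:
$$T\epsilon_T^2\sim(2-2^{1-d})\,\gamma_T .$$

Our lower bounds come from designs that query where the noise has left the posterior mean unbiased. Such queries reduce the posterior variance without correcting the error elsewhere, so information gain is converted into error. The constant $2-2^{1-d}$ is matched by a new concentration argument. If the error is small on the design, then so are its polynomial multiples, and these form a large subspace about which little has been learned.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the general results, Section 5 treats common kernels, and Section 6 gives the two lemmas behind the lower bounds. Section 7 concludes. Complete proofs are in the appendices.

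### 1.1 Notations

The reproducing kernel Hilbert space of $k$ is $\mathcal H$, with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and features $\varphi(x)=k(x,\cdot)$. Given queries $x_1,x_2,\dots$, put
$$\|g\|_t^2=\sum_{s\le t}g(x_s)^2,\qquad \|g\|_{k_t}^2=\|g\|^2+\|g\|_t^2 .$$
We write $|\cdot|$ for the Euclidean norm of a vector or of the coefficients of a polynomial, for the degree of a multi-index, and for the size of a set. A *transversal* of a family of segments is a choice of one point from each. Limits are taken as $T\to\infty$, and $a\sim b$ means $a/b\to1$.

## 2 Related Work

Contraction and coverage are well studied when the design is independent of the noise. See van der Vaart and van Zanten (2011) and Yang et al. (2017) for Gaussian process priors, and Bhattacharya et al. (2019) and L'Huillier et al. (2023) for fractional posteriors. Flynn (2025) obtains fixed-design risk bounds from a relative information gain. Janz et al. (2026) determine the orders of the maximum effective dimension and of $\gamma_T$ for standard kernels. Ma and Scarlett (2026) give the order of $\gamma_T$ for the rational quadratic kernel.

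For adaptive designs, the main tool is the self-normalized inequality (Abbasi-Yadkori, 2013; Chowdhury and Gopalan, 2017). Li and Luo (2026) use self-normalized bounds for tempered Bayesian optimization. The contraction lemma of Roy et al. (2026) treats the responses as independent given the queried points. Since later queries carry information about earlier noise, we do not rely on that lemma.

The idea of steering covariates by the current estimation error goes back to an example of Lai and Wei (1982), and our designs build on it. Related constructions give the lower bounds of Khamaru et al. (2021) and Lattimore (2023) for linear regression. The closest kernel result is due to Hu and Simchi-Levi (2026). They show that pointwise confidence widths of order $\sqrt{\gamma_T}$ are necessary for a specially built sum of a linear and a Sobolev kernel. These constructions have linear coordinates that the design can set freely. We work with a given kernel, bound the error at the queried points themselves, and obtain sharp constants.

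The value $1/\log T$ also appears, for a different purpose, in the information criterion of Watanabe (2013).

## 3 Problem Setup

Let $\mathcal X=[0,1]^d$, and let $k$ be a continuous positive semidefinite kernel with $k(x,x)=1$. We observe
$$y_t=\theta_0(x_t)+\eta_t,\qquad \theta_0\in\mathcal H,\quad \|\theta_0\|\le B .$$
The query $x_t$ is $\mathcal F_{t-1}$-measurable. The noise $\eta_t\sim\mathcal N(0,1)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Any such rule is a *design*, and GP-TS is one example. A design is *fixed* if it is deterministic.

As in Roy et al. (2026), the prior $\mathrm{GP}(0,\alpha^{-1}k)$ and the likelihood raised to the power $\alpha\in(0,1]$ give the fractional posterior
$$\Pi_\alpha(\cdot\mid\mathcal D_t)=\mathrm{GP}(\mu_t,\alpha^{-1}k_t),$$
where $\mu_t$ and $k_t$ are the ordinary posterior mean and covariance. Define
$$G_t=\sum_{s\le t}\varphi(x_s)\otimes\varphi(x_s),\quad V_t=I+G_t,\quad S_t=\sum_{s\le t}\eta_s\varphi(x_s),\quad f_t=V_t^{-1}S_t .$$
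Then $\mu_t-\theta_0=f_t-V_t^{-1}\theta_0$, so $f_t$ is the part of the error caused by noise. The other part is bounded:
$$\|V_t^{-1}\theta_0\|_t\le B/2,\qquad \|V_t^{-1}\theta_0\|_{k_t}\le B. \tag{1}$$
The realized information gain and effective dimension are
$$\Gamma_t=\tfrac12\log\det V_t,\qquad p_t=\operatorname{tr}(G_tV_t^{-1}).$$
Their maxima over $\mathcal X^t$ are $\gamma_t$ and $P_t$. We also write $Q_t=\|f_t\|_{k_t}^2$, $\sigma_t^2(u)=\langle u,V_t^{-1}u\rangle$ and $\sigma_t(x)=\sigma_t(\varphi(x))$.

**Credible balls.** The Rényi divergence of order $\beta$ along the design equals $\frac\beta2\|\theta-\vartheta\|_T^2$. The 95% Rényi credible ball is therefore
$$\mathcal B_T=\{\theta:\|\theta-\mu_T\|_T\le R_T\},\qquad \Pi_\alpha(\mathcal B_T\mid\mathcal D_T)=0.95 .$$

**Contraction rate.** We define the worst-case rate by
$$T\epsilon_T^2=\sup_{\text{designs}}\mathbb E\int\|\theta-\theta_0\|_T^2\,\Pi_\alpha(d\theta\mid\mathcal D_T)=\sup_{\text{designs}}\mathbb E\Big[\|\mu_T-\theta_0\|_T^2+\frac{p_T}{\alpha}\Big].$$
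Let $\bar\epsilon_T$ be the same quantity over fixed designs. For a fixed design, $f_T$ is centered and $\mathbb E\|f_T\|_T^2=\operatorname{tr}(G_T^2V_T^{-2})\le p_T$. Hence
$$P_T/\alpha\le T\bar\epsilon_T^2\le 2P_T/\alpha+B^2/4. \tag{2}$$

**Zero tracking.** All our lower bounds use the following design.

> **Algorithm 1 (Zero tracking).**
> **Input:** segments $I_1,\dots,I_N\subset\mathcal X$, and a preliminary phase ending at a stopping time $\tau\le T$.
> **For** $t=\tau+1,\dots,T$: move cyclically to the next segment on which $f_{t-1}$ has a zero, and query the first such zero.
> If no segment contains a zero, set $\tau'=t-1$ and query a fixed point from then on. If this never happens, set $\tau'=T$.

The design depends on $\theta_0$ only through the residuals $y_s-\theta_0(x_s)$. When $\theta_0=0$, it simply queries zeros of the posterior mean.

## 4 Critical Temperature and General Contraction Bound

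The failure of coverage requires some smoothness.

**Assumption 1 (Smooth stationary kernel).** The kernel is stationary, with a spectral density that is bounded below by a positive constant near the origin. If $d\ge2$, the density has a finite moment of order $2+2\kappa$ for some $\kappa\in(0,1]$. If $d=1$, all its moments are finite, and we put $\kappa=1$.

**Theorem 2 (Critical temperature).** Let $\alpha=\alpha_T$.

(a) For every kernel and design, $\mathbb P(\theta_0\in\mathcal B_T)\ge1-\delta$ whenever
$$\alpha^{-1/2}\ge B+\sqrt{1+\log(1+T)+4\log(1/\delta)} .$$
In particular, if $\limsup\alpha_T\log T<1$, then $\inf_{\text{designs}}\mathbb P(\theta_0\in\mathcal B_T)\to1$.

(b) Under Assumption 1, if $\liminf\alpha_T\log T>1$, then for every $\theta_0\in\mathcal H$,
$$\inf_{\text{designs}}\mathbb P(\theta_0\in\mathcal B_T)\to0 .$$

Part (a) follows quickly from known inequalities. Part (b) shows that it is sharp, including the constant. Our next result needs neither smoothness nor stationarity.

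**Theorem 3 (General contraction bound).** There is an absolute constant $c>0$ with the following property. For every non-constant kernel, every $\theta_0\in\mathcal H$, all sufficiently large $T$ and all $\alpha\in(0,1]$,
$$c\Big(\gamma_{\lfloor T^c\rfloor}+\frac{P_T}{\alpha}\Big)\le T\epsilon_T^2\le3\gamma_T+\frac{P_T}{\alpha}.$$
Consequently, $T\epsilon_T^2\asymp\gamma_T+P_T/\alpha$ if either $\gamma_{T^2}\lesssim\gamma_T$ or $\gamma_T\lesssim P_T$.

Under either growth condition, comparison with (2) shows that adaptivity adds a term of order $\gamma_T$ at every temperature.

**Proof sketch of Theorems 2 and 3.** Tracking $m$ zeros gains information $\frac m2\log T$ and creates a squared error of about $m\log T$. For Theorem 2, we place the zeros so close together that the slopes of $f_t$ at all of them are governed by one linear functional. The effective dimension then stays below $m+2$, so $R_T^2$ is at most about $m/\alpha$. Taking $m$ large gives the threshold. For Theorem 3, we instead track order $\gamma_n/\log n$ zeros, with $n=\lfloor T^c\rfloor$, near a maximum-volume subset of an optimal design. Appendices C and D give the details.

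## 5 Contraction Rates for Common Kernels

**Squared exponential kernel.** Assumption 1 holds in every dimension, and the rate can be computed exactly.

**Theorem 4 (Exact rate).** Let $k(x,x')=\exp(-a^2|x-x'|^2)$ with $a>0$ fixed, and put $c_d=2-2^{1-d}$. Then
$$\gamma_T\sim\frac{\log^{d+1}T}{2\,(d+1)!\,(\log\log T)^d},$$
and the following hold for every $\theta_0\in\mathcal H$.

(a) For every design, with probability at least $1-1/T$,
$$\max_{t\le T}\|\mu_t-\theta_0\|_{k_t}^2\le(c_d+o(1))\gamma_T,$$
where the $o(1)$ term is deterministic and does not depend on the design.

(b) There are designs for which $\|\mu_T-\theta_0\|_T^2/\gamma_T\to c_d$ in probability.

(c) If $\alpha_T\log T\to\infty$, then $T\epsilon_T^2\sim c_d\gamma_T$, while $T\bar\epsilon_T^2=o(\gamma_T)$.

The standard form of (a) has $2$ in place of $c_d$, so in one dimension the squared radius is halved. The proof of (a) needs only conditionally $1$-sub-Gaussian noise. By Cauchy–Schwarz, it gives the band
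$$|\mu_t(x)-\theta_0(x)|^2\le(c_d+o(1))\,\gamma_T\,k_t(x,x)$$
for all $x$ and $t\le T$, under GP-TS or any other design.

**Matérn-$\nu$ kernel.** Here $\gamma_T\asymp P_T\asymp T^{d/(2\nu+d)}$ (Janz et al., 2026, Table 1). By Theorem 3, the adaptive and fixed rates have the same order. Even so, when $\nu>1$ and $d\ge2$, coverage fails above $\alpha=1/\log T$. The inflation that restores coverage is logarithmic, although $\gamma_T$ is polynomial.

**Rational quadratic kernel.** Assumption 1 holds in every dimension. We have $\gamma_T\asymp\log^{d+1}T$ (Ma and Scarlett, 2026, Table 1). Since the kernel is analytic, $P_T\lesssim\log^dT$ (Janz et al., 2026, Corollaries 3 and 11). At fixed $\alpha$, Theorem 3 and (2) give
$$T\epsilon_T^2\asymp\log^{d+1}T,\qquad T\bar\epsilon_T^2\lesssim\log^dT .$$
For a fixed length scale, the rate is thus much faster than the $T\epsilon_T^2\asymp T^{d/(2\nu+d)}$ used by Roy et al. (2026).

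## 6 Properties of Zero-Tracking Designs

The first lemma converts information gain into error.

**Lemma 5 (Zero tracking).** Under Algorithm 1, the following hold.

(a) For $u\in\mathcal H$ and $r>0$,
$$\mathbb P\Big(\max_{\tau\le t\le\tau'}|\langle f_t-f_\tau,u\rangle|>r\sigma_\tau(u)\,\Big|\,\mathcal F_\tau\Big)\le2e^{-r^2/2}.$$

(b) For every stopping time $\bar\tau\in[\tau,\tau']$ there is a random variable $\Xi\ge0$ such that
$$\|f_{\bar\tau}\|_{\bar\tau}^2\ge2(\Gamma_{\bar\tau}-\Gamma_\tau)-\Xi,\qquad \mathbb E\,\Xi\le3\,\mathbb Ep_{\bar\tau}+1+3\sqrt{\mathbb E\Gamma_\tau}.$$

(c) Suppose that $N'\ge1$ of the segments contain a zero of $f_t$ for every $t\in[\tau,T]$. If each of their transversals has Gram determinant at least $\Delta$, then
$$2\Gamma_T\ge N'\log\lfloor(T-\tau)/N\rfloor+\log\Delta .$$

The second lemma keeps many zeros alive at once by tying all the sign changes to a single functional.

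**Lemma 6 (Persistence of zeros).** For each $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. Let $Z\subset\mathcal X$ be finite, let $M\in\mathbb N$, and let $v\in\mathcal H$ be at distance at least $1$ from $\operatorname{span}\varphi(Z)$. Suppose that every endpoint $x$ of $I_1,\dots,I_N$ satisfies
$$\frac{\varphi(x)}{\omega_x}=v+u_x+\sum_{z\in Z}\ell_{x,z}\varphi(z),\qquad\|u_x\|\le\rho,\qquad\sum_z\ell_{x,z}^2\le\rho^2M. \tag{3}$$
Suppose also that the scalars $\omega_x$ have opposite signs at the two ends of each segment, and that $\rho\sqrt{\log(2N)}\le c_\delta$. Fix an endpoint $x^*$ with $M|Z|+C_\delta\omega_{x^*}^{-2}\le T$.

Then there is a preliminary phase that queries only $Z\cup\{x^*\}$, has length $\tau\le M|Z|+C_\delta\omega_{x^*}^{-2}$, and achieves the following. With probability at least $1-\delta$, for every $t\in[\tau,T]$, the function $f_t$ changes sign on every segment and $|\langle f_t,v\rangle|\ge c_\delta$.

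**Remark 7.** The continuum is essential. On a fixed finite action set, $Q_T\le\sum_xW_x^2/n_x$, where $W_x$ is the sum of the $n_x$ noise terms at a queried point $x$. The law of the iterated logarithm makes this $O(\log\log T)$ in probability, although $\gamma_T\asymp\log T$. A fixed discretization would therefore hide both effects.

## 7 Conclusion

For smooth kernels, a variance inflation of $\log T$ is necessary and sufficient for Rényi credible balls to be valid under all adaptive designs. For the common kernels, the maximum information gain is the worst-case value of $T\epsilon_T^2$ up to constants, and the constant is $2-2^{1-d}$ for the squared exponential kernel.

Our upper bounds apply to GP-TS. Our lower bounds use other designs, and we make no claim about regret, which requires control away from the queried points. We have not determined the critical temperature for Matérn kernels with $\nu\le1$ or $d=1$, nor the exact constant for the rational quadratic kernel.

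## Appendix A. Auxiliary Facts and Proof of Lemma 5

*Self-normalized inequality* (Abbasi-Yadkori, 2013). Let $A\succeq I$ be a deterministic bounded operator. With probability at least $1-\delta$, for all $t$,
$$\sup_{g\in\mathcal H}\big\{2\langle S_t,g\rangle-\langle g,Ag\rangle-\|g\|_t^2\big\}\le\log\det(I+A^{-1/2}G_tA^{-1/2})+2\log\frac1\delta. \tag{4}$$
For $A=I$, this reads $Q_t\le2\Gamma_t+2\log(1/\delta)$.

*Effective dimension.* The eigenvalues of $G_t$ sum to $t$, and $\log(1+\lambda)\le\frac{\lambda}{1+\lambda}(1+\log(1+\lambda))$. Also, $G_tV_t^{-1}$ is dominated by both $I$ and $G_t$. Thus, for $t\ge1$ and every subspace $U$,
$$p_t\ge\tfrac12,\qquad2\Gamma_t\le p_t\big(1+\log(1+t)\big),\qquad p_t\le\dim U+\sum_{s\le t}\operatorname{dist}(\varphi(x_s),U)^2. \tag{5}$$
The last two bounds are standard; compare Calandriello et al. (2019) and Janz et al. (2026, Theorem 1). We also use the dual formula
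$$\sigma_t(u)=\sup_{g\ne0}\langle u,g\rangle/\|g\|_{k_t}. \tag{6}$$
It shows that $\sigma_t(u)$ is at least the distance from $u$ to the span of the queried features.

*Recursions.* Put $\psi_t=V_{t-1}^{-1}\varphi(x_t)$ and $s_t=\sigma_{t-1}^2(x_t)$, so that $s_t\le\|\psi_t\|\le1$. The Sherman–Morrison formula gives
$$V_t^{-1}=V_{t-1}^{-1}-\frac{\psi_t\otimes\psi_t}{1+s_t},\qquad f_t=f_{t-1}+\frac{\eta_t-f_{t-1}(x_t)}{1+s_t}\,\psi_t,$$
$$Q_t-Q_{t-1}=\eta_t^2-\frac{(\eta_t-f_{t-1}(x_t))^2}{1+s_t},\qquad 2(\Gamma_t-\Gamma_{t-1})=\log(1+s_t),$$
$$\frac{s_t^2}{1+s_t}\le p_t-p_{t-1}=\frac{\|\psi_t\|^2}{1+s_t}\le1. \tag{7}$$
The conditional mean of $Q_t-Q_{t-1}$ is at most $s_t/(1+s_t)\le\log(1+s_t)$. Hence $\mathbb EQ_\tau\le2\mathbb E\Gamma_\tau$ for bounded stopping times $\tau$.

*Proof of (a).* For $\tau<t\le\tau'$ we have $f_t-f_{t-1}=\eta_t\psi_t/(1+s_t)$. So $\langle f_t,u\rangle$ is a martingale with conditionally Gaussian increments, of variance at most $\sigma_{t-1}^2(u)-\sigma_t^2(u)$. These variances sum to at most $\sigma_\tau^2(u)$. The maximal inequality for the exponential martingale gives the claim.

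*Proof of (b).* Let sums run over $\tau<t\le\bar\tau$. Since $\|f_t\|_t^2=Q_t-\|f_t\|^2$,
$$\|f_{\bar\tau}\|_{\bar\tau}^2-\|f_\tau\|_\tau^2=\sum\frac{\eta_t^2s_t}{1+s_t}-\|f_{\bar\tau}-f_\tau\|^2-2\langle f_\tau,f_{\bar\tau}-f_\tau\rangle .$$
By (7), $\frac{s_t}{1+s_t}=s_t-\frac{s_t^2}{1+s_t}\ge\log(1+s_t)-(p_t-p_{t-1})$. The stated inequality therefore holds with
$$\Xi=p_{\bar\tau}+\Big|\sum\frac{(\eta_t^2-1)s_t}{1+s_t}\Big|+\|f_{\bar\tau}-f_\tau\|^2+2|\langle f_\tau,f_{\bar\tau}-f_\tau\rangle| .$$
By orthogonality of martingale increments and (7), the second term has mean at most $\sqrt{2\mathbb Ep_{\bar\tau}}\le\mathbb Ep_{\bar\tau}+1$, and the third has mean at most $\mathbb Ep_{\bar\tau}$. The variance bound in (a), with $u=f_\tau$, bounds the mean of the fourth by $2\sqrt{\mathbb EQ_\tau}\le3\sqrt{\mathbb E\Gamma_\tau}$.

*Proof of (c).* Take $J=\lfloor(T-\tau)/N\rfloor$ disjoint blocks of $N$ consecutive rounds after $\tau$. Each block contains a transversal of the $N'$ segments. Let $G^{(j)}$ be its contribution to $G_T$. Concavity of $\log\det$ gives
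$$2\Gamma_T\ge\frac1J\sum_j\log\det(I+JG^{(j)})\ge\log(J^{N'}\Delta).\qquad\blacksquare$$

## Appendix B. Proof of Lemma 6

*First stage.* Query each point of $Z$ exactly $M$ times, and let $t_1=M|Z|$. By (3) and (6), $\sigma_{t_1}(v)\ge1$ and $\sigma_{t_1}(\varphi(x)/\omega_x-v)\le2\rho$ for every endpoint $x$.

Put $\bar v=\varphi(x^*)/\omega_{x^*}$ and $\varsigma=\sigma_{t_1}(\bar v)$. If $c_\delta$ is small, then $\varsigma\ge1/2$. Let $\mathcal U$ consist of $v-\bar v$ and the vectors $\varphi(x)/\omega_x-\bar v$. Then
$$\sigma_{t_1}(u)\le4\rho\le8\rho\varsigma\qquad(u\in\mathcal U).$$

*Second stage.* Query $x^*$ repeatedly. Put $n_0=\sigma_{t_1}^{-2}(x^*)\in[1,4\omega_{x^*}^{-2}]$. After $j$ such queries, with noise sum $W_j$,
$$\sigma_t^{-2}(x^*)=n_0+j,\qquad\frac{f_t(x^*)}{\sigma_t(x^*)}=\frac{n_0f_{t_1}(x^*)+W_j}{\sqrt{n_0+j}} .$$
Choose $R$ with $2e^{-R^2/8}=\delta/3$. At the checkpoints $j_l=\lceil n_0\rceil(2^l-1)$, $l=1,\dots,L$, test whether the last ratio has modulus at least $R$.

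Since $j_l-j_{l-1}\ge(n_0+j_l)/2$, each test succeeds with conditional probability at least $\mathbb P(|\mathcal N(0,1)|\ge\sqrt2R)$. Choose $L=L(\delta)$ so that all tests fail with probability at most $\delta/3$. End the phase at the first success, or at the last checkpoint if there is none. Since $n_0+j_L\le2^{L+1}n_0$, the bound on $\tau$ holds. On success,
$$A:=|\langle f_\tau,\bar v\rangle|\ge R\sigma_\tau(\bar v)\ge R\,2^{-(L+1)/2}\varsigma. \tag{8}$$
The recursions show that $f_\tau-f_{t_1}$ is a multiple of $V_{t_1}^{-1}\bar v$. By Cauchy–Schwarz,
$$|\langle f_\tau-f_{t_1},u\rangle|\le8\rho\,|\langle f_\tau-f_{t_1},\bar v\rangle|\qquad(u\in\mathcal U). \tag{9}$$

*Tracking.* Let $r^2=2\log(42N/\delta)$. The first stage is a fixed design, so $\langle f_{t_1},u\rangle$ is centered Gaussian with variance at most $\sigma_{t_1}^2(u)$. With Lemma 5(a) and a union bound, this shows that outside an event of probability $2\delta/3$, for all $t\in[\tau,\tau']$:

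- $|\langle f_{t_1},u\rangle|\le r\sigma_{t_1}(u)$ for $u\in\mathcal U\cup\{\bar v\}$;
- $|\langle f_t-f_\tau,u\rangle|\le r\sigma_{t_1}(u)$ for $u\in\mathcal U$;
- $|\langle f_t-f_\tau,\bar v\rangle|\le R\sigma_\tau(\bar v)/2$.

On success, $|\langle f_t,\bar v\rangle|\ge A/2$. By (8) and (9), if $c_\delta$ is small enough,
$$|\langle f_t,u\rangle|\le8\rho(A+3r\varsigma)\le A/4\qquad(u\in\mathcal U).$$
Hence $\langle f_t,v\rangle$ and all the numbers $f_t(x)/\omega_x$ have the same sign and modulus at least $A/4\ge c_\delta$. So $f_t$ changes sign on every segment for all $t\in[\tau,\tau']$, which forces $\tau'=T$. $\blacksquare$

## Appendix C. Proof of Theorem 2

*The credible radius.* Under the posterior, $\alpha\|\theta-\mu_T\|_T^2$ is distributed as $\sum r_i\xi_i^2$, where the $\xi_i$ are independent standard normal variables, $r_i\in[0,1]$ and $\sum r_i=p_T$. We claim that
$$p_T\le\alpha R_T^2\le p_T+\sqrt{40p_T}. \tag{10}$$
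The upper bound is Chebyshev's inequality. For the lower bound, let $Y=\sum r_i(\xi_i^2-1)$ and let $Y'$ be an independent copy. Then $Y-Y'$ has the law of $2\sum r_i\xi_i\xi_i'$. By Jensen's inequality,
$$4\,\mathbb EY_+=2\,\mathbb E|Y|\ge\mathbb E|Y-Y'|=2\sqrt{2/\pi}\;\mathbb E\Big(\sum r_i^2\xi_i^2\Big)^{1/2}\ge\frac{4|r|}{\pi}.$$
Thus $\mathbb P(Y>0)\ge(\mathbb EY_+)^2/\mathbb EY^2\ge1/(2\pi^2)>0.05$, which proves (10).

*Proof of (a).* By (1), (4) and (5), with probability at least $1-\delta$,
$$\|\mu_T-\theta_0\|_T\le\sqrt{Q_T}+B/2\le\sqrt{p_T}\Big(\sqrt{1+\log(1+T)+4\log(1/\delta)}+B\Big).$$
Now apply (10).

*Proof of (b).* Fix $m\in\mathbb N$ and $\delta\in(0,1)$. Constants may depend on $m$, $\delta$ and $k$. Translate the cube so that its center is the origin, and put $h=(\log T)^{-1/\kappa}$. For $i=1,\dots,m$, let $z_i=ih$ if $d=1$, and $z_i=(0,ih,0,\dots,0)$ if $d\ge2$. Let $I_i$ be the segment of length $2h/3$ centered at $z_i$ and parallel to the first axis.

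*Step 1: one functional controls all slopes.* There is a nonzero $v\in\mathcal H$ such that, for every transversal $(w_i)$ and every $x\in\bigcup_iI_i$,
$$\varphi(x)=\sum_i\ell_i\varphi(w_i)+\omega(x)(v+u),\qquad|\ell_i|\le C,\quad\|u\|\le Ch^\kappa. \tag{11}$$
If $d\ge2$ and $x\in I_i$, integrate $\partial_1\varphi$ from $w_i$ to $x$. This gives (11) with $v=\partial_1\varphi(0)$ and $\omega(x)$ the first coordinate of $x-w_i$, because the moment condition makes $\partial_1\varphi$ Hölder of order $\kappa$.

If $d=1$, use Lagrange interpolation at the $w_i$, with $\omega(x)=\prod_i(x-w_i)$. The remainder is $\omega(x)$ times a divided difference of order $m$. By the Hermite–Genocchi formula, this divided difference is within $Ch$ of $v=\varphi^{(m)}(0)/m!$.

*Step 2: linear independence.* Take a real function $\chi$ with $\chi(0)=1$ whose Fourier transform is smooth and supported in a ball where the spectral density is bounded below. The spectral formula for the norm gives $\|\chi q\|\le C|q|$ for polynomials $q$ of degree at most $m$.

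Let $q$ be the first coordinate if $d\ge2$, and $\prod_i(x-z_i)$ if $d=1$. Then $\chi q$ vanishes on $Z=\{z_i\}$ and $\langle\chi q,v\rangle\to1$. After rescaling $v$ and $\omega$ by reciprocal constants, $v$ is at distance at least $1$ from $\operatorname{span}\varphi(Z)$.

Taking instead $q(x)=\prod_{i\ne j}(x-w_i)\cdot(w_j-w_i)/|w_j-w_i|^2$ shows that $\varphi(w_j)$ is at distance at least $ch^{m-1}$ from the span of the other $\varphi(w_i)$. So every transversal has Gram determinant at least $(\log T)^{-C}$.

*Step 3: the design.* With $w_i=z_i$, the values of $\omega$ at the ends of each segment have opposite signs and modulus at least $ch^m$. Thus (11) gives (3) with $\rho=Ch^\kappa$ and $M\le(\log T)^C$. Use the design of Lemma 6. Its preliminary phase has length at most $(\log T)^C$ and uses $m+1$ points. Hence $p_\tau\le m+1$ and $\Gamma_\tau\le C\log\log T$.

Let $E$ be the event on which both the conclusion of Lemma 6 and (4) with $A=I$ hold. Then $\mathbb P(E)\ge1-2\delta$.

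*Step 4: the effective dimension stays bounded.* We show by induction that, on $E$ and for large $T$, $p_t\le m+2$ for all $t\in[\tau,T]$.

Suppose $p_{t-1}\le m+2$. Then $p_t\le m+3$ by (7), so $Q_t\le C\log T$ by (4) and (5). Apply (11) to a transversal of zeros of $f_t$. Since $h^\kappa\sqrt{Q_t}\le C/\sqrt{\log T}$,
$$|f_t(x)|\ge|\omega(x)|\big(c_\delta-Ch^\kappa\sqrt{Q_t}\big)\ge c_\delta|\omega(x)|/2\qquad\Big(x\in\bigcup_iI_i\Big).$$
For $U=\operatorname{span}\{v,\varphi(w_1),\dots,\varphi(w_m)\}$, it follows that $\operatorname{dist}(\varphi(x),U)\le Ch^\kappa|f_t(x)|$. All queries lie in the segments, so (5) gives
$$p_t\le m+1+Ch^{2\kappa}Q_t\le m+1+C/\log T\le m+2 .$$

*Step 5: conclusion.* Let $\bar\tau$ be the earlier of $\tau'$ and the first time at which $p_t>m+2$. Then $p_{\bar\tau}\le m+3$ always, and $\bar\tau=T$ on $E$. In Lemma 5(b), $\mathbb E\,\Xi=o(\log T)$. By Lemma 5(c), $2\Gamma_T\ge m\log T-C\log\log T$ on $E$.

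By Markov's inequality, (1) and (10), for large $T$ and with probability at least $1-3\delta$,
$$\|\mu_T-\theta_0\|_T^2\ge(m-1)\log T,\qquad R_T^2\le\frac{m+2+\sqrt{40(m+2)}}{\alpha_T}.$$
If $\liminf\alpha_T\log T>1$ and $m$ is large enough, these inequalities give $\theta_0\notin\mathcal B_T$. Since $\delta$ was arbitrary, (b) follows. $\blacksquare$

## Appendix D. Proof of Theorem 3

The upper bound follows from (1), $\mathbb EQ_T\le2\gamma_T$ and $\gamma_T\to\infty$. By (2), $T\epsilon_T^2\ge P_T/\alpha$. It remains to prove $T\epsilon_T^2\gtrsim\gamma_n$ for $n=\lfloor T^{c_0}\rfloor$, where $c_0$ is a small absolute constant. All constants below are absolute, and $T$ is large.

*Step 1: well-separated points.* Let $K$ be the Gram matrix of an $n$-point design attaining $\gamma_n$. Choose an index set $S$ that maximizes $n^{|S|}\det K_S$, and put $N=|S|$. Since $\det K_S\le1$,
$$e^{2\gamma_n}=\sum_{S'}\det K_{S'}\le(1+1/n)^n\,n^N\le e\,n^N .$$
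So $\gamma_n/\log n\le N\le n$. Call the selected points $z_1,\dots,z_N$. By maximality, each $\varphi(z_j)$ is at distance at least $n^{-1/2}$ from the span of the others.

We may assume $N\ge2$. Otherwise, use two fixed points with linearly independent features, which exist because $k$ is continuous and non-constant.

Move from $z_j$ in a straight line toward another $z_i$, and stop at the first point $z_j'$ with $\|\varphi(z_j')-\varphi(z_j)\|=n^{-2}$. Let $I_j=[z_j,z_j']$. The family $(\varphi(z_j))$ has smallest singular value at least $1/n$. So any transversal of any subfamily of the segments has smallest singular value at least $1/n-n^{-3/2}\ge1/(2n)$.

*Step 2: thinning.* The unit vector $\varphi(z_j')$ is at distance at least $n^{-2}/2$ from the line spanned by $\varphi(z_j)$. Write $\varphi(z_j')=\sum_ia_i\varphi(z_i)+w$, with $w$ orthogonal to every $\varphi(z_i)$. Then either $\|w\|$ or some $|a_i|$ with $i\ne j$ is at least $n^{-3}/2$. In both cases there is an index $i(j)\ne j$ with
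$$\operatorname{dist}\big(\varphi(z_j'),\operatorname{span}\{\varphi(z_l):l\ne i(j)\}\big)\ge n^{-4}.$$
Color the indices red or blue at random, and keep the red $j$ for which $i(j)$ is blue. Some coloring yields a set $\mathcal J$ of size at least $N/4$ such that $i(j)\notin\mathcal J$ for all $j\in\mathcal J$.

*Step 3: the preliminary phase.* For each $j\in\mathcal J$, query $z_j$ exactly $M=n^{23}$ times and $z_j'$ exactly $M'$ times. Let $v_j(M')$ be the resulting value of $\sigma_\tau^2(z_j')$. By (6),
$$v_j(1)\ge\frac{n^{-8}}{1+n}\ge n^{-10},\qquad v_j(M')\le\frac1{M'},\qquad v_j(2M')\ge\frac{v_j(M')}2 .$$
Call $l$ *good* for $j$ if $v_j(2^{l+1})\le\frac34v_j(2^l)$. Let $L=\lceil20\log_2n\rceil$. If $L_j$ of the values $0\le l<L$ are good, then
$$n^{-10}\,2^{-L_j}(3/4)^L\le v_j(2^L)\le2^{-L},$$
so $L_j\ge L/12$. We can therefore fix $M'=2^l\le n^{20}$ such that $l$ is good for every $j$ in a set $\mathcal J'$ of size at least $N/48$. The phase has length $\tau\le2n^{24}$.

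For $j\in\mathcal J'$, put $X=f_\tau(z_j)/\sigma_\tau(z_j)$ and $Y=f_\tau(z_j')/\sigma_\tau(z_j')$. These are jointly Gaussian and centered, with variances at most $1$. Let $X_1$ and $Y_1$ be the parts contributed by the noise at the primed points.

Differentiating $V_\tau^{-1}$ with respect to $M'$ gives $\operatorname{Var}Y_1=-M'v_j'(M')/v_j(M')$. Since $v_j$ is convex and $l$ is good, $\operatorname{Var}Y_1\ge1/4$.

By Step 1, there is $g\in\mathcal H$ with $\|g\|^2\le n$ that equals $1$ at $z_j$ and vanishes at the other $z_i$. It satisfies $\|g\|_{k_\tau}^2\le M+2n^{22}$. By (6), the noise at $z_j$ alone contributes $M\sigma_\tau^2(z_j)\ge1-2/n$ to $\operatorname{Var}X$. Thus $\operatorname{Var}X_1\le2/n$.

The regression coefficient $b$ of $Y$ on $X$ has $|b|\le2$. Hence
$$\operatorname{Var}(Y\mid X)\ge\operatorname{Var}(Y_1-bX_1)\ge1/9,$$
and so $\mathbb P(X\ge3,\,Y\le-3)\ge c_1>0$.

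*Step 4: tracking.* Run Algorithm 1 on the segments $I_j$, $j\in\mathcal J'$. By Lemma 5(a) with $r=2$, each keeps a sign change throughout $[\tau,\tau']$ with probability at least $c_1(1-4e^{-2})$. The number $N'$ of such segments therefore has $\mathbb EN'\ge c_2N$.

If $N'\ge1$, then $\tau'=T$, and Lemma 5(c) with $\Delta=(2n)^{-2N'}$ gives $2\Gamma_T\ge\frac12N'\log T$. By Lemma 5(b) with $\bar\tau=\tau'$,
$$\|f_T\|_T^2\ge\tfrac12N'\log T-2\Gamma_\tau-\Xi .$$
This also holds trivially when $N'=0$. The preliminary phase uses at most $2N$ points, so $\Gamma_\tau\le CN\log n$. Taking expectations and choosing $c_0$ small,
$$\mathbb E\|f_T\|_T^2+3P_T\ge c_3N\log T\ge c_3\gamma_n .$$
Finally, $\mathbb E\|f_T\|_T^2\le2T\epsilon_T^2+B^2/2$ and $P_T\le T\epsilon_T^2$. Since $\gamma_n\to\infty$, the lower bound follows. $\blacksquare$

## Appendix E. Proof of Theorem 4

After a change of coordinates, $k(x,x')=e^{-|x-x'|^2/2}$ and $\mathcal X$ is a fixed cube centered at the origin. The functions $e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). We identify $g=e^{-|x|^2/2}\sum g_\beta x^\beta$ with its power series. Thus $\|g\|^2=\sum g_\beta^2\,\beta!$ and $|g|^2=\sum g_\beta^2$. Let $\mathcal P_j$ be the polynomials of degree at most $j$.

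Define $n$ by $n^n\le T<(n+1)^{n+1}$. Then $T=n^ne^{O(n)}$ and $n\sim\log T/\log\log T$. Put
$$\mathcal G=\frac{n^{d+1}\log n}{(d+1)!},\qquad D_j=\sum_\beta(j-|\beta|)_+=\binom{j+d}{d+1}.$$
We use the elementary bounds
$$\beta!\ge e^{-dn}n^{|\beta|},\qquad\sup_{x\in\mathcal X}\sum_{|\beta|>2n}\frac{x^{2\beta}}{\beta!}\le e^{O(n)}n^{-2n}. \tag{12}$$
By (5) with $U=\mathcal P_{2n}$, they give $P_T=O(n^d)$.

### E.1 Upper bounds

*A family of regularizers.* For $0\le m\le n$, define $A_m$ by
$$\langle g,A_mg\rangle=\sum_\beta g_\beta^2\max(\beta!,n^m),$$
so that $A_0=I$. For $t\le T$, let $\mathcal L_m$ be the log-determinant in (4) with $A=A_m$.

Let $\mathsf A$ and $\mathsf B$ be the matrices, in the monomial basis of $\mathcal P_{3n}$, of the forms $\langle g,A_mg\rangle$ and $\langle g,A_mg\rangle+\|g\|_t^2$. For positive semidefinite matrices, $\log\det(I+K_1+K_2)\le\log\det(I+K_1)+\operatorname{tr}K_2$. With (12), this gives
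$$\mathcal L_m\le\log\det\mathsf B-\log\det\mathsf A+1,\qquad\log\det\mathsf A\ge\sum_{|\beta|\le3n}\max(m,|\beta|)\log n-O(n^{d+1}).$$
List the eigenvalues of $\mathsf B$ in increasing order, and index them by the multi-indices in order of degree. On $\mathcal P_j$, $j\le3n$, the form $\mathsf B$ is at most $e^{O(n)}n^{\max(n,j)}|g|^2$. By the min–max principle,
$$\lambda_\beta(\mathsf B)\le e^{O(n)}n^{\max(n,|\beta|)}. \tag{13}$$
Hence
$$\mathcal L_m\le(D_n-D_m)\log n+O(n^{d+1}). \tag{14}$$
The case $m=0$ gives $2\gamma_T\le(1+o(1))\mathcal G$.

*Choosing the regularizer from the error.* Apply (4) to each $A_m$ with $\delta=1/((n+1)T)$. Work on the intersection of these events, which has probability at least $1-1/T$. The case $m=0$ shows that $Q_t\le n^{O(1)}$ for all $t\le T$.

Fix $t\le T$. Let $m$ be the largest integer in $[1,n]$ with $n^m|f_t|^2\le1$, or $m=0$ if there is none. Then $\langle f_t,A_mf_t\rangle\le\|f_t\|^2+1$. Testing (4) at $g=f_t$ gives
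$$Q_t\le\mathcal L_m+O(n\log n). \tag{15}$$

*Polynomial multiples of the error.* Suppose $m<n$, so that $|f_t|^2>n^{-m-1}$. Let $\tilde f$ be the truncation of $f_t$ to degree $2n$. Since $\|f_t\|^2\le Q_t\le n^{O(1)}$, (12) gives
$$|\tilde f|^2\ge\tfrac12n^{-m-1},\qquad\|\tilde f\|^2+\|\tilde f\|_t^2\le n^{O(1)} .$$
Let $q\in\mathcal P_j$ with $j\le n-m$. We have $\sup_{\mathcal X}|q(x)|\le e^{O(n)}|q|$, and $(\beta+\beta')!\le\beta!\,(3n)^{|\beta'|}$ whenever $|\beta+\beta'|\le3n$. Therefore
$$\|\tilde fq\|^2+\|\tilde fq\|_t^2\le e^{O(n)}n^j|q|^2 .$$
The Mahler measure $\mathsf M$ is multiplicative and satisfies $\mathsf M(g)\le|g|\le2^{d\deg g}\,\mathsf M(g)$ (Mahler, 1962). So $|\tilde fq|\ge2^{-3dn}|\tilde f|\,|q|$, and hence $|q|^2\le e^{O(n)}n^m|\tilde fq|^2$.

It follows that the form $\mathsf B$ is at most $e^{O(n)}n^{m+j}|g|^2$ on the subspace $\tilde f\mathcal P_j\subset\mathcal P_{3n}$. This subspace has the same dimension as $\mathcal P_j$. The min–max principle now improves (13) to
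$$\lambda_\beta(\mathsf B)\le e^{O(n)}n^{m+|\beta|}\qquad(|\beta|\le n-m).$$
This saves $D_{n-m}\log n$ in (14). By (15),
$$Q_t\le(D_n-D_m-D_{n-m})\log n+O(n^{d+1}).$$
For $m=n$, the same bound follows directly from (14) and (15). By convexity, $D_m+D_{n-m}\ge2^{-d}n^{d+1}/(d+1)!$. Thus, with probability at least $1-1/T$,
$$\max_{t\le T}Q_t\le(1-2^{-d}+o(1))\,\mathcal G. \tag{16}$$

### E.2 Lower bounds

*Segments.* Let $h=1/\log n$, so that $h^n=T^{-o(1)}$. Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, omitting $y$ when $d=1$. For $1\le m\le n+1$, define
$$z_i=\frac{h(2i+1-m)}m\quad(0\le i<m),\qquad y_b=\frac{hb}n\quad(b\in\mathbb N_0^{d-1},\ |b|\le n).$$
Let $\Lambda=\{(i,b):0\le i<m,\ i+|b|\le n\}$ and $N=|\Lambda|\le(n+1)^d$. For $(i,b)\in\Lambda$, put
$$I_{i,b}=\Big[z_i-\frac h{2m},\,z_i+\frac h{2m}\Big]\times\{y_b\}.$$

*Determinant of a transversal.* Let $W$ be the matrix of the monomials $x^\beta$, $\beta\in\Lambda$, evaluated on a transversal. Keeping only these features shows that the Gram determinant is at least
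$$e^{-O(N)}(\det W)^2\prod_{\beta\in\Lambda}n^{-|\beta|}.$$
Replace each monomial $s^iy^b$ by $s^i\pi_b(y)$, where $\pi_b(y)=\prod_l\prod_{0\le r<b_l}(y_l-rh/n)$. Since $\Lambda$ is downward closed, this change is unitriangular and preserves $\det W$.

We have $\pi_b(y_{b'})=0$ unless $b'\ge b$ coordinatewise, so the new matrix is block triangular. Its diagonal block for $b$ is $\pi_b(y_b)=(h/n)^{|b|}b!$ times a Vandermonde matrix. The nodes of that matrix satisfy $|s_j-s_i|\ge h|j-i|/m$, so $\prod_{i<j}|s_j-s_i|\ge(h/m)^jj!$. Each of these factors is at least $h^ne^{-O(n)}$. Thus $\log|\det W|\ge-o(N\log T)$.

Consequently, for $J=T^{1-o(1)}$, the Gram determinant $\Delta$ of every transversal satisfies
$$N\log J+\log\Delta\ge\sum_{\beta\in\Lambda}(n-|\beta|)\log n-o(\mathcal G). \tag{17}$$
Take $m=n+1$ and repeat one transversal $\lfloor T/N\rfloor$ times. Then (17) gives $2\gamma_T\ge(1-o(1))\mathcal G$. So $2\gamma_T\sim\mathcal G$, which is the stated asymptotic formula. Together with (16) and (1), this proves (a).

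*Verifying Lemma 6.* Now take $m=\lfloor n/2\rfloor$ and $Z=\{(z_i,y_b):i<m,\ |b|\le n\}$. In the orthonormal basis,
$$\varphi(s,y)=e^{-|x|^2/2}F(s)\otimes F(y),\qquad F(s)=(s^j/\sqrt{j!})_{j\ge0},$$
with $F(y)$ defined in the same way using multi-indices. Put $\Omega(s)=\prod_i(s-z_i)$. For $|s|\le h$, Lagrange interpolation gives
$$F(s)=\sum_iL_i(s)F(z_i)+\Omega(s)\,F[z_0,\dots,z_{m-1},s],\qquad|L_i(s)|\le e^{O(n)} .$$
The coordinates of the divided difference below $m$ vanish. Its coordinate $m+j$ is $H_j/\sqrt{(m+j)!}$, where
$$\sum_{j\ge0}H_j\zeta^j=\frac1{1-s\zeta}\prod_{z_i>0}\frac1{1-z_i^2\zeta^2}.$$
Here we used the symmetry of the nodes about $0$. On the circle $|\zeta|=1/(2h\sqrt m)$, the right side has modulus at most $3$. Cauchy's estimate gives $|H_j|\le3(2h\sqrt m)^j$.

Since $H_0=1$ and $(m+j)!\ge m!\,m^j$, the vector $\sqrt{m!}\,F[z_0,\dots,z_{m-1},s]$ is within $O(h)$ of the basis vector of index $m$. Also, $F(y_b)$ is within $O(h)$ of the basis vector of index $0$. Let $v$ be twice the basis vector of index $(m,0)$. Every endpoint $x=(s,y_b)$ then satisfies
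$$\varphi(x)=\sum_iL_i(s)e^{(z_i^2-s^2)/2}\varphi(z_i,y_b)+\omega_x(v+u_x),$$
$$\omega_x=\frac{e^{-|x|^2/2}\,\Omega(s)}{2\sqrt{m!}},\qquad\|u_x\|=O(h).$$
The polynomial $\Omega$ changes sign on each segment. At the ends of $I_{i,b}$,
$$|\Omega(s)|\ge\Big(\frac h{2m}\Big)^m\,i!\,(m-1-i)!\ge T^{-o(1)} .$$
As $m!=T^{1/2+o(1)}$, we get $\omega_x^{-2}\le T^{1/2+o(1)}$. Hence (3) holds with $\rho=Ch$ and $M\le T^{1/2+o(1)}$. Moreover, $\rho\sqrt{\log(2N)}\to0$.

To check the distance condition, take $g=e^{-|x|^2/2}\Omega(s)/\sqrt{m!}$. It vanishes on $Z$, and $\langle g,v\rangle=2$. The same Cauchy estimate, applied to $\prod_{z_i>0}(1-z_i^2\zeta^2)$, bounds the coefficient of $s^{m-j}$ in $\Omega$ by $3(2h\sqrt m)^j$. Since $m!/(m-j)!\ge(m/e)^j$, we obtain $\|g\|^2=1+O(h^2)\le4$. So $v$ is at distance at least $1$ from $\operatorname{span}\varphi(Z)$.

*Conclusion.* Fix $\delta\in(0,1)$ and use the design of Lemma 6. Its preliminary phase has length at most $T^{1/2+o(1)}$. The asymptotic formula for the information gain therefore gives
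$$2\Gamma_\tau\le(2^{-d-1}+o(1))\,\mathcal G .$$
With probability at least $1-\delta$, all the zeros persist. On that event, Lemma 5(c) and (17) give
$$2\Gamma_T\ge(D_n-D_{n-m})\log n-o(\mathcal G)=(1-2^{-d-1}-o(1))\,\mathcal G .$$
In Lemma 5(b), $\mathbb E\,\Xi=O(n^d+\sqrt{\mathcal G})=o(\mathcal G)$. So, with probability at least $1-\delta-o(1)$,
$$\|f_T\|_T^2\ge(1-2^{-d}-o(1))\,\mathcal G=(c_d-o(1))\,\gamma_T .$$
Letting $\delta\to0$ slowly with $T$, and using (1) and part (a), proves (b).

For (c), inequality (4) gives $\mathbb EQ_T^2=O(\gamma_T^2)$ uniformly over designs. The exceptional event in (a) therefore contributes $O(\gamma_T/\sqrt T)$ to the expected squared error. With (a) and (b), this yields
$$\sup_{\text{designs}}\mathbb E\|\mu_T-\theta_0\|_T^2\sim c_d\gamma_T .$$
Finally, $P_T/\alpha=O(\gamma_T/(\alpha\log T))=o(\gamma_T)$. This gives the claim for $\epsilon_T$, and (2) gives the claim for $\bar\epsilon_T$. $\blacksquare$
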